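# How Much Client Drift Can a Curriculum Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) is biased on heterogeneous data, and experiments suggest that training on easy examples first reduces the damage. We determine, up to universal constants, how much of this bias can be removed by choosing the order of the local data. We consider strongly convex objectives with condition number $\kappa$, many local steps, and the standard range of stepsizes. The answer depends on the ratio of the heterogeneity $\zeta$ between clients to the gradient diversity $\sigma$ within a client, and it changes form at $\zeta/\sigma\asymp\kappa^{-1/2}$, $\kappa^{-1/3}$ and $1$. Below the first threshold, reordering eliminates client drift. The number of rounds falls from order $1/\varepsilon$ to order $\log(1/\varepsilon)$, with no control variates, client memory or extra communication. Above it, we prove matching upper and lower bounds on the drift and on the number of rounds. The lower bounds hold for every ordering rule, including rules that know the optimum. Finally, allowing clients to skip examples removes the drift at every level of heterogeneity, provided that $\sigma>0$.

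## 1. Introduction

Curriculum learning (CL) presents training examples from easy to hard [1]. In centralized training, the order itself often has little measurable effect [2]. Vahidian et al. [3] found a different picture in federated learning (FL). Easy-first training beat random and hard-first training, and its advantage largely disappeared when the examples on each client were equally difficult.

Their analysis models a curriculum by an assumed schedule of gradient biases. It does not determine what an ordering of the clients' actual examples can achieve. Existing bounds for FedAvg [4] do not settle this either. They contain a *client drift* term that survives any number of local steps, but they concern random sampling [5, 6, 7] or random reshuffling [8, 9].

**Contributions:** We determine the worst-case drift and round complexity of FedAvg under the best curriculum. We address four questions:

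**Q1:** *Can the order of the local data alone eliminate client drift?*

**Q2:** *When it cannot, how much does the best order gain?*

**Q3:** *What does pacing add to ordering?*

**Q4:** *Why should the easy examples come first?*

Table 1 answers the first two. Here $\mu$ is the strong convexity constant and $\tau$ is the sum of the local stepsizes in a round.

**Table 1. The best curriculum has four regimes.** Entries are worst-case values up to universal constants, for large $\kappa$, many local steps and small $\varepsilon$. Random order has the values of the last row in every regime.

| $\zeta/\sigma$ | Limiting distance to the optimum | Rounds to distance $\varepsilon$ | Attained by |
|---|---|---|---|
| below $\kappa^{-1/2}$ | $0$ | $O(\kappa\log(1/\varepsilon))$ | a self-guided rule |
| $\kappa^{-1/2}$ to $\kappa^{-1/3}$ | $\tau\kappa\zeta^3/\sigma^2$ | $\kappa^2\zeta^6/(\sigma^5\mu\varepsilon)$ | an expert-guided rule |
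| $\kappa^{-1/3}$ to $1$ | $\tau\sqrt{\kappa\zeta^3/\sigma}$ | $\sqrt{\kappa\zeta^3/\sigma}/(\mu\varepsilon)$ | a self-guided rule |
| above $1$ | $\tau\sqrt\kappa\,\zeta$ | $\sqrt\kappa\,\zeta/(\mu\varepsilon)$ | random order |

We also have the following findings:

- A parameter-free rule with one easy block and one hard block is optimal in the last two regimes (Section 3.1).
- Skipping examples removes the drift in all four regimes (Section 3.2).
- For the squared and logistic losses, sorting by loss minimizes a client's worst-case leading-order drift. The relative gain is a Gini coefficient of its difficulties (Section 3.3).

All proofs are in the **Supplementary Material (SM)**.

## 2. Curriculum Components

There are $M$ clients, and all of them participate in every round. Client $m$ holds a list of $K$ losses $f_{m,1},\dots,f_{m,K}$ on $\mathbb R^d$. Repetitions are allowed, so several local epochs correspond to a longer list. Write $\operatorname{avg}$ for the uniform average, and set
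$$f_m=\operatorname{avg}_i f_{m,i},\qquad f=\operatorname{avg}_m f_m,\qquad \theta^*=\arg\min f .$$

In round $r$, each client starts from the global model $\theta_r$. It goes through its list in some order, taking steps $x\leftarrow x-\eta_r\nabla f_{m,i}(x)$. The server averages the results to obtain $\theta_{r+1}$. We put $\tau_r=K\eta_r$ and $D=\|\theta_0-\theta^*\|$.

Following [3], a curriculum has three components.

**The scoring function:** A rule is *self-guided* if it uses only the client's own losses, the current global model and the constants of the problem. It is *expert-guided* if it may also use $\theta^*$.

**The pacing function:** Pacing lets a client leave examples out. We allow this only in Section 3.2. Elsewhere every entry of the list is used exactly once per round, with the same stepsize.

**The order:** Any permutation is allowed, and it may change between rounds. Our basic rule postpones the smallest fractional set of examples that accounts for the client's whole gradient.

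> **Algorithm 1: The two-block curriculum at client $m$**
>
> 1. Compute $g_i=\nabla f_{m,i}(\theta_r)$ for every $i$.
> 2. Minimize $\sum_i p_i$ over $p\in[0,1]^K$ subject to $\sum_i p_ig_i=\sum_i g_i$.
> 3. Independently mark example $i$ *hard* with probability $p_i$, and *easy* otherwise.
> 4. Train on the easy examples in random order, then on the hard examples in random order.

By linear programming duality, there is a vector $\lambda$ such that $p_i=0$ when $\langle\lambda,g_i\rangle<1$ and $p_i=1$ when $\langle\lambda,g_i\rangle>1$. The rule therefore thresholds a score. The global model already minimizes the easy objective $\sum_i(1-p_i)f_{m,i}$.

## 3. Main Results

**Assumption 1.** Each $f_{m,i}$ is convex and $L$-smooth, and each $f_m$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** Let $\xi_{m,i}=\nabla f_{m,i}(\theta^*)-\nabla f_m(\theta^*)$. There are constants $\zeta>0$ and $G\ge\sigma\ge0$ such that, for every client $m$ and unit vector $v$,
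$$\|\nabla f_m(\theta^*)\|\le\zeta,\qquad \operatorname{avg}_i|\langle v,\xi_{m,i}\rangle|\ge\sigma,\qquad \operatorname{avg}_i\|\xi_{m,i}\|^2\le G^2 .$$

Assumption 2 concerns only the point $\theta^*$. Define
$$\nu=\frac{\zeta}{\zeta+\sigma},\qquad B=\zeta\min\{\kappa\nu^2,\sqrt{\kappa\nu}\},\qquad Z=\frac{B^2}{B+\sigma}.$$
The letters $c,C,C_1,C_2$ denote positive universal constants. We have not optimized numerical constants.

### 3.1 Effect of level of data heterogeneity

**Theorem 1.** *Assume that*

- *Assumptions 1 and 2 hold,*
- *$\tau_r=\tau\le1/(8L)$ in every round,*
- *$K\ge C\kappa^2$.*

*Then, for every $R$,*
$$\mathbb E\|\theta_R-\theta^*\|\le e^{-\mu\tau R/32}D+C\tau b+\frac{C\tau\kappa(G+\zeta)}{\sqrt K},$$
*where*

*(a) $b=\zeta\sqrt{\kappa\nu}$ for Algorithm 1;*

*(b) $b=0$ for a self-guided curriculum, provided that $\kappa\nu^2\le2^{-18}$;*

*(c) $b=B$ for an expert-guided curriculum.*

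The last term vanishes as the number of local steps grows. The middle term is the client drift, which does not depend on $K$. The next theorem shows that it cannot be improved.

**Theorem 2.** *Assume that $\kappa\nu^2\ge2^{11}$ and that $K\ge\sqrt\kappa$ is a multiple of four. There is a problem with two clients in $\mathbb R^2$ that satisfies Assumptions 1 and 2 with $G=2\sigma$ and has the following property. For every $D\ge0$ there is an initial point at distance $D$ from $\theta^*$ such that, for every sequence of local orders:*

*(a) if $\tau_r=\tau\le1/L$ is constant, then*
$$\liminf_{R\to\infty}\|\theta_R-\theta^*\|\ge c\tau B;$$

*(b) if $D>0$ and the values $\tau_r\le1/L$ are arbitrary, then*
$$\|\theta_R-\theta^*\|\ge\Big(\frac1D+\frac{C\mu R}{Z}\Big)^{-1}.$$

These bounds hold along every trajectory. They therefore cover adaptive, randomized and coordinated curricula with full knowledge of the problem.

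**Corollary 3.** *Let $\varepsilon\le D/2$, and let $K$ be sufficiently large in terms of $\varepsilon$ and the problem constants. Consider the worst-case number of rounds needed to reach $\mathbb E\|\theta_R-\theta^*\|\le\varepsilon$, using the best curriculum and the best stepsizes with $\tau_r\le1/L$.*

- *If $\kappa\nu^2\le2^{-18}$, it is $O(\kappa\log(D/\varepsilon))$.*
- *If $\kappa\nu^2\ge2^{11}$ and $4\mid K$, it is*
$$\Omega\Big(\frac{Z}{\mu\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\kappa\log\frac D\varepsilon+\frac{Z}{\mu\varepsilon}\Big).$$
*If also $\kappa\nu^3\ge1$, Algorithm 1 attains the upper bound.*

Random order needs order $\sqrt\kappa\,\zeta/(\mu\varepsilon)$ rounds whatever the value of $\sigma$ (Section S2.4). The best curriculum thus gains exponentially below the threshold, a factor of order $\kappa$ just above it, and only a constant factor once $\zeta\gtrsim\sigma$.

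### 3.2 Effect of pacing

**Theorem 4.** *Assume that*

- *Assumptions 1 and 2 hold with $\sigma>0$,*
- *$\tau_r=\tau$ and $\beta:=8\tau L(1+\zeta/\sigma)\le1/4$,*
- *$K\ge C\kappa^2$.*

*There is a self-guided curriculum that uses each example at most once per round, skips it with probability at most $\beta$, and satisfies*
$$\mathbb E\|\theta_R-\theta^*\|\le e^{-\mu\tau R/32}D+\frac{C(G+\zeta)}{\mu\sqrt K}.$$

For large $K$, this gives $O(\kappa(1+\zeta/\sigma)\log(D/\varepsilon))$ rounds at any level of heterogeneity. Together with Theorem 2, it separates pacing from pure ordering exponentially.

### 3.3 Effect of scoring function

The experiments in [3] score an example by its loss under the global model. This score has an exact optimality property.

Consider one client with losses $f_i(\theta)=\psi(\langle x_i,\theta\rangle+o_i)$, where $\|x_i\|\le1$ and $\psi(t)$ is $t^2/2$ or $\log(1+e^{-t})$. Let $r_i=|\psi'|$ and $h_i=\psi''$, evaluated for example $i$ at the global model $\theta$. Assume that $K\ge2$ and that some $r_i$ is nonzero. A pass in the order $\pi$ ends at
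$$\theta-\eta\sum_i\nabla f_i(\theta)+\eta^2d_\pi+O(\eta^3).$$
Let $Q_\pi$ be the largest value of $\|d_\pi\|$ over all features and offsets that produce the given losses $f_i(\theta)$. Let $\bar Q$ be the mean of $Q_\pi$ over all orders.

**Proposition 5.** *Sorting by increasing loss minimizes $Q_\pi$, and sorting by decreasing loss maximizes it. The two values are $(1-\mathcal G)\bar Q$ and $(1+\mathcal G)\bar Q$, where*
$$\mathcal G=\frac{\sum_{i<j}|r_ih_j-r_jh_i|}{\sum_{i<j}(r_ih_j+r_jh_i)} .$$

For the squared loss, $\mathcal G$ is the Gini coefficient of the absolute residuals. The three orders rank as they do in [3], and they tie when all examples are equally difficult.

## 4. Theoretical Analysis

We describe informally where the four regimes come from. Write $e=\theta_r-\theta^*$.

**Postponing the disagreement.** All but a fraction of order $\nu$ of a client's examples can be chosen so that their gradients cancel. The client stays at the global model while it uses them. It then travels a distance of order $\tau\zeta$ during the short hard block. Curvature along this trip costs $L\nu(\tau\zeta)^2$ per unit of training time, while strong convexity gains $\mu\|e\|^2$. The two balance at $\|e\|\asymp\tau\zeta\sqrt{\kappa\nu}$.

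**Using the easy examples.** A suitable order of the easy examples sends the client on a closed excursion. Their gradients are then evaluated away from the global model. By strong convexity, this can shift the endpoint of the round by any vector of length up to order $\mu\sigma\tau^2$.

The drift created by the hard block has length of order $L\nu\zeta\tau^2$. The client can cancel it exactly when $\kappa\nu^2\lesssim1$. Otherwise, aiming the shift at $\theta^*$ gains $\mu\sigma\tau\|e\|$ per unit of time, which gives $\|e\|\lesssim\tau\zeta\kappa\nu^2$.

**Why no order does better.** A client's speed is limited by the size of its gradients. Whatever the order, it spends a fraction of order $\nu$ of the round near its endpoint. Our hard instance places a steep wall there. The wall is tilted just enough that its sideways push exceeds both the restoring force and any shift that reordering can produce.

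## 5. Conclusion

The worst-case value of ordering in FedAvg is governed by the ratio of heterogeneity between clients to diversity within clients. Ordering eliminates drift below $\kappa^{-1/2}$ and reduces it by polynomial factors between $\kappa^{-1/2}$ and $1$. At stronger heterogeneity, more than a constant worst-case gain requires something beyond order, such as pacing.

The results assume strong convexity, full participation and $\tau\lesssim1/L$. In much longer rounds a client can forget its first examples, so ordering can act as data selection. We count communication and do not bound the cost of computing the orders. We leave open whether a self-guided rule can match the expert in the second regime.

# Supplementary Document

Section S1 fixes notation. Section S2 proves Theorems 1 and 2 and Corollary 3. Sections S3 and S4 prove Theorem 4 and Proposition 5. Section S5 discusses related work.

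## S1. Preliminary

When we discuss one client, we write $f_i$ for $f_{m,i}$. The global model is $x$, and
$$e=x-\theta^*,\qquad g_i=\nabla f_i(x),\qquad g=\operatorname{avg}_i g_i .$$
Define
$$\phi_i(y)=f_i(y)-f_i(\theta^*)-\langle\nabla f_i(\theta^*),y-\theta^*\rangle,\qquad \Phi_m=\operatorname{avg}_i\phi_i(x).$$
Each $\phi_i$ is convex and $L$-smooth, with minimum zero at $\theta^*$. Hence
$$\operatorname{avg}_i\|\nabla\phi_i(x)\|^2\le2L\Phi_m,\qquad \|g\|\le\zeta+\sqrt{2L\Phi_m},\qquad \Phi_m\ge\tfrac\mu2\|e\|^2. \tag{1}$$

Convexity gives $\langle\nabla\phi_i(y),y-\theta^*\rangle\ge\phi_i(y)$. Adding the smoothness inequality between $y$ and $x$ gives the three-point inequality used in [5]:
$$\langle\nabla\phi_i(y),e\rangle\ge\phi_i(x)-\tfrac L2\|y-x\|^2 . \tag{2}$$
We also use the standard fact that the gradient norm does not increase along the gradient flow of a smooth convex function.

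The *spread* of the client at $y$ is
$$S(y)=\min_{\|v\|=1}\operatorname{avg}_i|\langle v,\nabla f_i(y)\rangle| .$$
It is $L$-Lipschitz in $y$.

**Lemma 1.** *If $S(y)>0$, then for every $v\in\mathbb R^d$ there is $u=u(y,v)\in\mathbb R^K$ with*
$$\operatorname{avg}_i u_i\nabla f_i(y)=v,\qquad \|u\|_\infty\le\|v\|/S(y).$$

**Proof.** The compact convex set $\{\operatorname{avg}_i u_i\nabla f_i(y):\|u\|_\infty\le1\}$ has support function at least $S(y)$ on the unit sphere. It therefore contains the ball of radius $S(y)$. Rescale. Taking the admissible $u$ of least Euclidean norm makes the choice Borel measurable. ∎

## S2. Convergence Theory

### S2.1 From continuous plans to orders

A *plan* is a Lipschitz path $X:[0,T]\to\mathbb R^d$ with $X(0)=x$, together with bounded measurable weights $w_i(t)\ge0$, such that
$$\dot X(t)=-\operatorname{avg}_i w_i(t)\nabla f_i(X(t))\quad\text{for almost every }t.$$
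The *exposure* of example $i$ is $\int_0^Tw_i$. Exposures add when plans are concatenated. A plan is *fair* if every exposure equals $\tau$.

Suppose all exposures are at most $\tau$. To *round* the plan, draw independent times $t_i$ with densities $w_i/\tau$, and set $t_i=\infty$ with the remaining probability. Then train with stepsize $\eta=\tau/K$ on the examples with finite $t_i$, in increasing order of $t_i$. A fair plan rounds to a permutation.

**Lemma 2.** *Let $\tau L\le1$, $\varrho=\sup_t\|X(t)-x\|$ and $\Gamma=(\operatorname{avg}_i\|g_i\|^2)^{1/2}+\varrho/\tau$. The endpoint $\hat y$ of the rounded plan satisfies*
$$\mathbb E\|\hat y-X(T)\|\le12\tau\Gamma/\sqrt K .$$
*For a fair plan, the bound improves to $9\tau^2L\Gamma/\sqrt K$.*

**Proof.** Put
$$J_i(t)=\mathbf 1\{t_i\le t\}\nabla f_i(X(t_i)),\qquad N(t)=\eta\sum_i\big(J_i(t)-\mathbb EJ_i(t)\big),$$
and let $N^*=\sup_t\|N(t)\|$. By the definition of a plan, $\eta\sum_i\mathbb EJ_i(t)=x-X(t)$.

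Symmetrize with independent signs $\epsilon_i$. Conditionally on the times, $\sum_i\epsilon_iJ_i(t)$ runs through the partial sums of a martingale. Symmetrization and Doob's $L^2$ inequality each cost a factor of four, so
$$\mathbb E(N^*)^2\le16\eta^2\sum_i(\|g_i\|+L\varrho)^2\le16\tau^2\Gamma^2/K .$$

Let $\delta_j$ be the distance between the discrete iterate just before its $j$th step and the value of $X$ at the time of that step. Smoothness gives $\delta_j\le N^*+\eta L\sum_{k<j}\delta_k$. By induction, $\delta_j\le(1+\eta L)^{j-1}N^*$. Therefore
$$\|\hat y-X(T)\|\le\|N(T)\|+\eta L\sum_j\delta_j\le\|N(T)\|+2\tau LN^* .$$
This proves the first bound.

For a fair plan, the independent vectors $J_i(T)$ lie within $L\varrho$ of the constants $g_i$. Hence $\mathbb E\|N(T)\|\le\tau L\varrho/\sqrt K\le\tau^2L\Gamma/\sqrt K$, which proves the second bound. ∎

### S2.2 Building the curricula

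Throughout this subsection $\tau\le1/(8L)$. We use two elementary plans.

- **Easy block.** If $V\ge0$ and $\operatorname{avg}_iV_ig_i=0$, use the weights $V$ for unit time. The path stays at $x$.
- **Hard block.** If $W\ge0$, use the weights $W$ for unit time. The path is the gradient flow of $\operatorname{avg}_iW_if_i$. It stays within $\|\operatorname{avg}_iW_ig_i\|$ of $x$.

Algorithm 1 is the rounding of the easy block $V=\tau(1-p)$ followed by the hard block $W=\tau p$.

For the rest of this subsection assume $\zeta\le\sigma/50$, and put $s=\sigma/2$. Call the client *regular* if
$$\|g\|\le2\zeta\qquad\text{and}\qquad S(x)\ge3\sigma/4 .$$
This condition depends only on its own data and $x$. A regular client has $S\ge s$ on the ball of radius $s/(2L)$ around $x$.

For a regular client, set
$$\bar w=\mathbf 1-u(x,g)\in[1/2,3/2]^K,\qquad F=\operatorname{avg}_i\bar w_if_i .$$
Then $\nabla F(x)=0$. The function $F$ is $3L/2$-smooth. It is also $\mu/2$-strongly convex, because $F-f_m/2$ is convex.

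For any vector $v$, the weights $W(v)=(2\|v\|/s)\bar w+u(x,v)$ satisfy
$$0\le W_i(v)\le8\|v\|/\sigma,\qquad \operatorname{avg}_iW_i(v)g_i=v. \tag{3}$$

The next lemma is the main construction. The client uses up exposure whose total gradient at $x$ is a prescribed vector, yet it returns exactly to $x$.

**Lemma 3.** *Let the client be regular, and let*
$$\|a\|\le\rho:=2^{-12}\mu\sigma\tau^2 .$$
*There is a plan that starts and ends at $x$, stays within $\tau\sigma$ of $x$, and has exposures $U_i\le\tau/2$ with $\operatorname{avg}_iU_ig_i=a$.*

**Proof.** We may assume $a\ne0$. We first build one approximate loop. Let
$$T=\sqrt{8\|a\|/(\mu s)}\le\tau/16,\qquad Y(t)=(\nabla F)^{-1}(-ta/T^2)\quad(0\le t\le T).$$
The inverse of $\nabla F$ is $2/\mu$-Lipschitz. Hence $Y(0)=x$, $\|\dot Y\|\le s/4$ and $\|Y-x\|\le sT/4$. In particular $S(Y)\ge s$.

Traverse $Y$ forwards and then backwards. At the point $Y(t)$, use the weights
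$$w=\bar w+u(Y(t),ta/T^2)\mp u(Y(t),\dot Y(t)),$$
with the minus sign on the way out. The second term has sup norm at most $\|a\|/(Ts)=\mu T/8\le1/4$. The third has sup norm at most $1/4$. Thus $0\le w_i\le2$. Moreover
$$\operatorname{avg}_iw_i\nabla f_i(Y)=\nabla F(Y)+ta/T^2\mp\dot Y=\mp\dot Y,$$
so this is a closed plan.

The terms containing $\dot Y$ cancel in the exposure, which equals
$$U'=2T\bar w+2\int_0^Tu(Y(t),ta/T^2)\,dt .$$
Each $U'_i$ is at most $4T$. Using $\operatorname{avg}_i\bar w_ig_i=0$ and $\|g_i-\nabla f_i(Y)\|\le LsT/4$, we obtain
$$\|\operatorname{avg}_iU'_ig_i-a\|\le2\int_0^T\frac{t\|a\|}{T^2s}\cdot\frac{LsT}4\,dt=\frac{LT}{4}\|a\|\le\frac{\|a\|}4 .$$

Repeat the construction with the residual $a-\operatorname{avg}_iU'_ig_i$, and continue in this way. Each repetition shrinks the residual by a factor of at least four and the duration by a factor of at least two. The concatenation has finite duration and bounded speed, and it ends at $x$. Its exposures satisfy $U_i\le8T\le\tau/2$ and $\operatorname{avg}_iU_ig_i=a$. ∎

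**Lemma 4.** *Let the client be regular and $\kappa\nu^2\le2^{-18}$. There is a fair plan that ends exactly at $x-\tau g$ and stays within $\tau\sigma$ of $x$.*

**Proof.** The hypothesis gives $\kappa(\zeta/\sigma)^2\le2^{-17}$. If $g=0$, an easy block suffices. Otherwise put $\ell=\tau\|g\|\le2\tau\zeta$ and $T=4\ell/s$.

Follow the segment $X(t)=x-t\tau g/T$, for $0\le t\le T$, with weights
$$w=\bar w+u\big(X,\ \tau g/T-\nabla F(X)\big).$$
Along the segment, $S\ge s$, $\|\tau g/T\|=s/4$ and $\|\nabla F(X)\|\le3L\ell/2\le s/4$. Hence $0\le w_i\le2$, and this is a plan. Its exposures satisfy $W_i\le2T\le32\tau\zeta/\sigma\le\tau/2$.

Set $a=\tau g-\operatorname{avg}_iW_ig_i$. Then
$$\|a\|=\Big\|\int_0^T\operatorname{avg}_iw_i(\nabla f_i(X)-g_i)\,dt\Big\|\le L\ell T\le\frac{32L\tau^2\zeta^2}{\sigma}\le\rho .$$
Take the closed plan of Lemma 3 for this $a$. The remaining exposure $V=\tau\mathbf 1-U-W$ is nonnegative and satisfies $\operatorname{avg}_iV_ig_i=0$. Run the easy block $V$, then the closed plan, then the segment. ∎

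### S2.3 Upper bounds

**Lemma 5.** *Let $\tau\le1/(8L)$. Suppose that the planned endpoint of each client has the form*
$$y_m=x-\tau\nabla f_m(x)+a_m-d_m,\qquad d_m=\int_0^1\operatorname{avg}_iW_{m,i}\big(\nabla f_{m,i}(X_m(t))-\nabla f_{m,i}(x)\big)\,dt,$$
*where $0\le W_{m,i}\le\tau$ and $\|X_m(t)-x\|\le\ell_m$. Put $E_m=L\ell_m^2\operatorname{avg}_iW_{m,i}$ and $\bar y=\operatorname{avg}_my_m$. Then*
$$\|\bar y-\theta^*\|^2\le\|e\|^2+\operatorname{avg}_m\Big[-\tfrac54\tau\Phi_m+2E_m+2\langle a_m,e\rangle+3\|a_m\|^2\Big].$$

**Proof.** Let $v_m=\tau\operatorname{avg}_i\nabla\phi_i(x)+d_m$. Since $\sum_m\nabla f_m(\theta^*)=0$,
$$\bar y-\theta^*=\operatorname{avg}_m(e-v_m+a_m).$$
We can rewrite
$$v_m=\operatorname{avg}_i\Big[(\tau-W_{m,i})\nabla\phi_i(x)+W_{m,i}\int_0^1\nabla\phi_i(X_m(t))\,dt\Big].$$
By (2), $\langle v_m,e\rangle\ge\tau\Phi_m-E_m/2$.

Smoothness gives $\|d_m\|^2\le\tau LE_m$. Together with (1), this yields
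$$\|v_m-a_m\|^2\le6L\tau^2\Phi_m+3\tau LE_m+3\|a_m\|^2 .$$
Expand $\|e-v_m+a_m\|^2$, use $\tau L\le1/8$, and apply Jensen's inequality. ∎

**Proof of Theorem 1.** Put $\mathcal E=L\tau^3\nu\zeta^2$. Call a client *near* if $2L\Phi_m\le\zeta^2$, and *far* otherwise.

By (1), a near client has $\|g\|\le2\zeta$ and $S(x)\ge\sigma-2\zeta$. It is therefore regular when $\zeta\le\sigma/50$.

A far client has $\|g\|^2\le8L\Phi_m$. If it uses Algorithm 1, then $a_m=0$ and $\ell_m\le\tau\|g\|$, so
$$E_m\le8\tau^3L^2\Phi_m\le\tau\Phi_m/8 .$$
Its bracket in Lemma 5 is at most $-\tau\Phi_m$.

*Rule (a).* Every client uses Algorithm 1. Consider a near client. If $\zeta\le\sigma/50$, then (3) shows that $W(\tau g)/\tau$ is feasible for the linear program, and so $\operatorname{avg}_ip_i\le16\zeta/\sigma\le17\nu$. If $\zeta>\sigma/50$, then $\operatorname{avg}_ip_i\le1\le51\nu$. In both cases $E_m\le204\,\mathcal E$.

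*Rule (b).* Here $\zeta\le\sigma/50$. Regular clients use Lemma 4, so Lemma 5 applies to them with $a_m=0$ and $W_{m,i}=0$. The other clients are far, and they use Algorithm 1.

*Rule (c).* If $\kappa\nu^2\le2^{-18}$, use rule (b). If $\zeta>\sigma/50$, then $B\ge c\zeta\sqrt{\kappa\nu}$ and rule (a) suffices. In the remaining case, $\nu>2^{-9}\kappa^{-1/2}$ and $\zeta\ge\nu\sigma$. Direct substitution gives
$$\rho\le\frac{\tau\zeta}{64\sqrt\kappa},\qquad \frac{\rho^2}{\mathcal E}\le\frac{8\tau L}{\sqrt\kappa}\le1. \tag{4}$$

A regular client sets $a=-\rho e/\|e\|$, or $a=0$ if $e=0$. It takes the closed plan of Lemma 3, with exposures $U$, and the hard block $W=W(\tau g-a)$. Since $\|\tau g-a\|\le3\tau\zeta$, (3) gives
$$W_i\le24\tau\zeta/\sigma\le\min\{\tau/2,\ 25\nu\tau\}.$$
The remainder $\tau\mathbf 1-U-W$ is an easy block. The client runs the easy block, the closed plan and the hard block, in that order. This plan is fair, and Lemma 5 applies with $a_m=a$ and $E_m\le225\,\mathcal E$.

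The other clients are far, and they use Algorithm 1. For them, (1) and (4) give
$$\frac{\tau\Phi_m}2\ge\frac\tau2\sqrt{\frac{\mu\|e\|^2}2\cdot\frac{\zeta^2}{2L}}=\frac{\tau\zeta\|e\|}{4\sqrt\kappa}\ge2\rho\|e\| .$$

*One planned round.* Let $(\rho',\mathcal E')$ equal $(0,\mathcal E)$, $(0,0)$ and $(\rho,\mathcal E)$ for the three rules respectively. Lemma 5 and the estimates above give, with $C_1=453$,
$$\|\bar y-\theta^*\|^2\le(1-\mu\tau/4)\|e\|^2-2\rho'\|e\|+C_1\mathcal E' .$$
Define
$$r_0=\min\Big\{\sqrt{8C_1\mathcal E'/(\mu\tau)},\ C_1\mathcal E'/\rho'\Big\},$$
omitting the second entry when $\rho'=0$. We have $\sqrt{\mathcal E/(\mu\tau)}=\tau\zeta\sqrt{\kappa\nu}$, and for rule (c) also $\mathcal E/\rho\le2^{13}\tau\zeta\kappa\nu^2$. Hence $r_0\le C\tau b$.

If $\|e\|\ge r_0$, then $C_1\mathcal E'\le\mu\tau\|e\|^2/8+\rho'\|e\|$. If $\|e\|<r_0$, then $\|\bar y-\theta^*\|^2\le2r_0^2$, because (4) implies $C_1\mathcal E'\le r_0^2$. Taking square roots in the two cases gives
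$$\|\bar y-\theta^*\|\le\max\Big\{\Big(1-\frac{\mu\tau}{16}\Big)\|e\|-\frac{\rho'}2,\ C_2\tau b\Big\}. \tag{5}$$

*Rounding.* All of these plans have $\Gamma\le3(G+\zeta+L\|e\|)$. By Lemma 2 and $K\ge C\kappa^2$, conditionally on $\theta_r=x$,
$$\mathbb E\|\theta_{r+1}-\bar y\|\le\frac{\mu\tau}{32}\|e\|+\delta,\qquad \delta=\frac{27\tau^2L(G+\zeta)}{\sqrt K}. \tag{6}$$
Let $\alpha_r=(\|\theta_r-\theta^*\|-C_2\tau b)_+$. By (5) and (6),
$$\mathbb E\alpha_{r+1}\le\Big(1-\frac{\mu\tau}{32}\Big)\mathbb E\alpha_r+\frac{\mu\tau}{32}C_2\tau b+\delta .$$
Iterating gives
$$\mathbb E\|\theta_R-\theta^*\|\le e^{-\mu\tau R/32}D+2C_2\tau b+\frac{32\delta}{\mu\tau}. \tag{7}$$
This is the claimed bound. ∎

### S2.4 Lower bounds and round complexity

**Proof of Theorem 2.** Set
$$\vartheta=\max\Big\{\frac{2^{11}}{\kappa\nu^2},\frac{32}{\sqrt{\kappa\nu}}\Big\}\le1,\qquad B_0=\frac{\zeta}{8\vartheta}\ge\max\Big\{2^{-14}B,\frac\zeta8\Big\}.$$
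In this proof $(x,z)$ are the two coordinates, and the clients are indexed by $m=\pm1$. Let $\xi_i$ take the four values $(\pm2\sigma,0)$ and $(0,\pm2\sigma)$ equally often. Define
$$f_{m,i}(x,z)=\frac\mu2(x^2+z^2)+\frac L8(mx-\vartheta z)_+^2-m\zeta x+\langle\xi_i,(x,z)\rangle .$$
These losses are $\mu$-strongly convex, with smoothness constant at most $\mu+L/2\le L$. The optimum is the origin, and Assumption 2 holds with $G=2\sigma$. Start at $(0,D)$.

Consider a round that starts at $(x,z)$ with $z\ge0$. Its stepsize satisfies $\mu\tau\le1/\kappa\le2^{-11}\nu^2$. For client $m$, with local iterates $(x_j,z_j)$, put
$$q_j=mx_j-\vartheta z_j,\qquad P_j=\frac L4(q_j)_+,\qquad \Pi_m=\eta\sum_{j<K}P_j .$$
Let $(\xi^x_j,\xi^z_j)$ belong to the example used at step $j$. Then
$$z_{j+1}=(1-\eta\mu)z_j+\eta(\vartheta P_j-\xi^z_j),$$
$$q_{j+1}=(1-\eta\mu)q_j+\eta\big(\zeta-(1+\vartheta^2)P_j-m\xi_j^x+\vartheta\xi_j^z\big).$$

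When these recursions are unrolled, every geometric weight lies in $[1-\mu\tau,1]$. In any order, the $\xi_j$ sum to zero and $\operatorname{avg}_j|\xi_j^z|=\sigma$. Hence
$$z_K\ge(1-\mu\tau)(z+\vartheta\Pi_m)-\mu\sigma\tau^2 .$$
Averaging over the two clients, the next global coordinate satisfies
$$z^+\ge z-\mu\tau z-\mu\sigma\tau^2+\frac\vartheta4\max_m\Pi_m. \tag{8}$$

*Case 1: $z\le\tau B_0$.* Choose a client with $mx\ge0$. We claim that
$$\Pi_m\ge2^{-8}L\tau^2\nu\zeta. \tag{9}$$
This is immediate if $\Pi_m>\tau\zeta/8$. Otherwise, using $q_0\ge-\vartheta z\ge-\tau\zeta/8$ and $\zeta+2\sigma\le2\zeta/\nu$, we get
$$q_K\ge\tau\zeta-\frac{\tau\zeta}8-2\Pi_m-\mu\tau^2(\zeta+2\sigma)\ge\frac{\tau\zeta}2 .$$
One step increases $(q_j)_+$ by at most $2\eta\zeta/\nu$. So $q_{K-k}\ge\tau\zeta/4$ for all $1\le k\le K\nu/8$. Since $K\nu\ge8$, there are at least $K\nu/16$ such indices. Summing their contributions proves (9).

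The choice of $\vartheta$ gives
$$\sigma\le\zeta/\nu\le2^{-11}\vartheta\kappa\nu\zeta,\qquad z/\tau\le B_0\le2^{-12}\vartheta\kappa\nu\zeta .$$
Substituting these bounds and (9) into (8) yields
$$z^+\ge z+2^{-12}\vartheta L\tau^2\nu\zeta. \tag{10}$$

*Case 2: $z>\tau B_0$.* By (8), the decrease in $z$ is at most $\mu\tau z(1+\sigma/B_0)$. This is at most $z/2$, since $1+\sigma/B_0\le8/\nu$. Using $\tau<z/B_0$, we obtain
$$z^+\ge\frac z2,\qquad \frac1{z^+}\le\frac1z+\frac{2\mu(B_0+\sigma)}{B_0^2}. \tag{11}$$

In both cases $z^+>0$, so the argument applies to every round.

For constant $\tau$, (10) raises $z$ by a fixed amount until it exceeds $\tau B_0$. After that, (10) and (11) keep it above $\tau B_0/2$. This proves (a).

For arbitrary stepsizes, (10) and (11) show that $1/z$ increases by at most $C\mu/Z$ per round. This proves (b). ∎

**Proof of Corollary 3.** The first claim is Theorem 1(b) with $\tau=1/(8L)$. The lower bound in the second claim is Theorem 2(b).

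For its upper bound, note that $B\ge\zeta$. If $\kappa\nu^3\ge1$, then $B=\zeta\sqrt{\kappa\nu}\ge\sigma$, and we use rule (a). Otherwise $\nu<2^{-11}$, and we use rule (c), for which $\rho'=\rho$.

First ignore rounding and iterate the bound (5). With $\tau=1/(8L)$, it reaches $\max\{\varepsilon/2,C_2\tau B\}$ within $O(\kappa\log(D/\varepsilon))$ rounds.

While $C_2\tau B>\varepsilon/2$, halve $\tau$ and run another stage. The bound starts that stage at $2C_2\tau B$. Under either rule it falls by at least $c\mu\tau^2(B+\sigma)$ per round until it reaches $C_2\tau B$. The stage therefore lasts
$$O\Big(\frac{B}{\mu\tau(B+\sigma)}\Big)$$
rounds, where the displayed ratio is at least $\kappa\nu\ge1$. The stage lengths grow geometrically, and the last stage has $\tau\ge\varepsilon/(4C_2B)$. Their sum is $O(Z/(\mu\varepsilon))$.

The right side of (5) is nondecreasing and $1$-Lipschitz in $\|e\|$, so rounding errors accumulate at most additively. By Lemma 2, their expected sum over this fixed number of rounds is at most $\varepsilon/2$ for large $K$. ∎

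**Random order.** A uniformly random permutation is the rounding of the single hard block $W=\tau\mathbf 1$. The proof of Theorem 1(a) then gives $b=\sqrt\kappa\,\zeta$.

For the converse, let $\kappa\ge2^{11}$ and take the instance of Theorem 2 for $\sigma=0$, which has $B=Z=\sqrt\kappa\,\zeta$. Add the linear terms $\xi_i$ for any desired $\sigma$. This leaves every $f_m$ unchanged. By Lemma 2, the random-order iterates of the two instances have the same limit as $K\to\infty$, round by round. The lower bounds for $\sigma=0$ are uniform in $K$, so they hold in this limit.

## S3. Effect of pacing

**Proof of Theorem 4.** For any real numbers $y_i$,
$$\operatorname{avg}_i|y_i-\operatorname{avg}_jy_j|\le2\operatorname{avg}_i|y_i| .$$
Hence $S(\theta^*)\ge\sigma/2$, whatever the value of $\zeta$. Put $\tau'=(1-\beta/2)\tau$. Each client tests whether
$$\|g\|\le\zeta+\sigma\qquad\text{and}\qquad S(x)\ge3\sigma/8 .$$

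A client that passes follows $X(t)=x-tg$ for $0\le t\le\tau'$, with weights
$$w=\mathbf 1+u(X,g-\nabla f_m(X)).$$
Along this segment $L\|X-x\|\le\beta\sigma/8$. Thus $S(X)\ge\sigma/4$ and $|w_i-1|\le\beta/2$. The exposures lie in $[(1-\beta)\tau,\tau]$, and the endpoint is exactly $x-\tau'g$.

A client that fails runs the hard block $W=\tau'\mathbf 1$. By (1), failure implies $\sqrt{2L\Phi_m}>\sigma/8$. Therefore $\|g\|\le8(1+\zeta/\sigma)\sqrt{2L\Phi_m}$, and
$$E_m\le L\tau^2\|g\|^2\tau'\le2\beta^2\tau'\Phi_m\le\tau'\Phi_m/8 .$$

Lemma 5, with $\tau'$ in place of $\tau$, now gives $\|\bar y-\theta^*\|^2\le(1-\mu\tau'/2)\|e\|^2$. So (5) holds with $b=\rho'=0$.

Rounding skips each example with probability at most $\beta$. The first bound of Lemma 2 gives (6) with $\delta=36\tau(G+\zeta)/\sqrt K$. The theorem follows from (7). ∎

## S4. Effect of scoring function

**Proof of Proposition 5.** Write $i\prec j$ when $i$ precedes $j$ in $\pi$. Taylor expansion gives
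$$d_\pi=\sum_{i\prec j}\nabla^2f_j(\theta)\nabla f_i(\theta)=\sum_{i\prec j}\psi'_i\,h_j\langle x_i,x_j\rangle x_j .$$
Its norm is at most $\sum_{i\prec j}r_ih_j$. Equality holds when all $x_i$ are the same unit vector and all $\psi'_i$ have the same sign. The offsets can be chosen to realize this with the given losses. Thus $Q_\pi=\sum_{i\prec j}r_ih_j$.

The ratio $r_i/h_i$ equals $\sqrt{2f_i(\theta)}$ for the squared loss and $e^{f_i(\theta)}$ for the logistic loss. In both cases it increases with the loss. Each pair therefore contributes $\min\{r_ih_j,r_jh_i\}$ under increasing order, the maximum under decreasing order, and on average the mean of the two under random order. The formulas follow by writing the minimum and maximum of $a,b$ as $(a+b\mp|a-b|)/2$. ∎

## S5. Related Work

**Client drift.** For random sampling, the heterogeneity term of strongly convex FedAvg has order $L\zeta^2/(\mu R)^2$ in function value [6, 7]. A term of order $1/R^2$ persists under local reshuffling [8, 9]. It can be reduced by assuming similar Hessians [10, 11], or removed by changing the update with control variates [5]. We keep the update and assume no similarity between the clients' Hessians. Our hard instance combines the one-sided quadratic of Woodworth et al. [12] with tilted rank-one curvature, as in Patel et al. [10]. The new step is the estimate (9), which holds for every order.

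**Data ordering.** The closest work on one machine is that of Rajput, Lee and Papailiopoulos [13]. They show that suitable permutations give exponential convergence in one dimension, and that this can fail in high dimension. GraB [14] balances partial sums of gradients, and Cha, Lee and Yun [15] prove lower bounds for arbitrary permutations. Li, Lyu and Liu [16] apply balancing to the order of the clients. The single-machine results concern an error that vanishes as $K\to\infty$ with $\tau$ fixed, which corresponds to the last term of Theorem 1. Client drift is the error that remains in that limit.

**Curricula and tools.** Centralized benefits of curricula have been proved for convex losses [17] and for parities with mixed inputs [18]. Shumailov et al. [19] showed empirically that order can steer SGD, and Sweeney [20] studies order effects through Lie brackets. Exploiting closed excursions is a classical idea in geometric control. The set in Lemma 1 is a zonoid, and the program in Algorithm 1 is closely related to zonoid depth [21] and to subset selection by gradient matching [22]. The pairwise argument in Proposition 5 is Smith's scheduling rule [23].
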